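\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cO{\mathcal{O}}
\def\tO{\widetilde{\mathcal{O}}}
\def\wh{\widehat}
\def\wt{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{First-order methods with a nearly optimal number of entropic subproblems for large-scale convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An accelerated gradient method solves about $\eps^{-1/2}$ auxiliary (proximal) problems to minimize a smooth convex composite objective with accuracy $\eps$. We show that this number is not optimal for the entropy on the simplex, nor for the standard prox-function of the $\ell_1$ ball. Suppose that the gradient of the smooth part is H\"older continuous on the whole space in the $\ell_1$ norm, with exponent $\nu\in{]0,1]}$, and that the regularizer and the feasible set are accessible only through the auxiliary problem. Then $\eps^{-1/(1+2\nu)}$ auxiliary problems suffice, up to logarithmic factors. This many are also necessary, even for randomized methods, once the dimension exceeds a polynomial in $1/\eps$. For smooth problems the count is $\eps^{-1/3}$, and a randomized scheme attains it with an expected number of about $\eps^{-4/3}$ gradients. If a smooth problem is strongly convex relative to the entropy, the count is the cube root of the condition number, again up to logarithms. For $\nu<1$ our scheme uses unlimited access to the smooth part. Two further lower bounds show that these exponents cannot be attained with the Euclidean prox-function, and that for general prox-functions no deterministic method improves on the order of the count of accelerated methods.
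\end{abstract}

\section{Introduction}\label{s.intro}
Let $V=\R^n$ with $n\geq3$, and let $f:V\to\R$ be a differentiable convex function such that
\begin{equation}\label{e.holder}
\|\nabla f(x)-\nabla f(z)\|_\infty\leq L\|x-z\|_1^{\nu}\qquad\forall\,x,z\in V,
\end{equation}
where $\nu\in{]0,1]}$ and $L>0$ are known. We study the composite problem
\begin{equation}\label{e.prob}
\begin{array}{ll}
\min &~h(x):=f(x)+\psi(x)\\
\mathrm{s.t.}&~x\in C,
\end{array}
\end{equation}
in which $\psi$ is proper, convex, and lower semicontinuous, and $C$ is a closed convex subset of a set $Q$. The set $Q$ and its prox-function $\omega$ form one of the two standard $\ell_1$ setups:
\begin{itemize}
\item[(S1)] $Q$ is the probability simplex and $\omega(x)=\sum_jx_j\ln x_j$;
\item[(S2)] $Q$ is the unit $\ell_1$ ball and $\omega(x)=\frac{e\ln n}{p}\sum_j|x_j|^p$ with $p=1+1/\ln n$.
\end{itemize}
A method learns about $\psi$ and $C$ only by choosing $g\in\R^n$ and $S>0$ and receiving the solution of the \emph{auxiliary problem}
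\begin{equation}\label{e.aux}
\min_{x\in C}~\omega(x)+\ip{g}{x}+S\psi(x),
\end{equation}
together with the value of $\psi$ there. In (S1) with $\psi\equiv0$, this is a Kullback--Leibler projection onto $C$. We ask how many auxiliary problems are needed to solve (\ref{e.prob}).

\subsection{Motivation \& history}
Let $x^*$ be a minimizer of (\ref{e.prob}) and $h^*:=h(x^*)$. A point $x\in C$ with $h(x)\leq h^*+\eps$ is an $\eps$-solution. The accelerated methods of {\sc Nesterov} \cite{NesS,NesU} find one in about $\eps^{-2/(1+3\nu)}$ iterations. {\sc Guzm\'an \& Nemirovski} \cite{GuzN} proved that, up to logarithms, this many gradients are needed on the $\ell_1$ ball in high dimension.

Each iteration also solves auxiliary problems, and these dominate the cost when $\psi$ or $C$ is complicated. {\sc Ahookhosh} \cite{Aho} accordingly divides his accelerated schemes into single-subproblem and double-subproblem methods. The most economical of them, ASGA-1, solves one auxiliary problem per gradient. Lower bounds for gradients do not say whether a method can solve fewer.

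Several works separate the two costs. The gradient sliding of {\sc Lan} \cite{LanS} saves gradients of one term of a sum. {\sc Yang} et al.\ \cite{YanLZ} need very few projections, but they have access to a functional description of $C$. {\sc Thekumparampil} et al.\ \cite{TheJNO} minimize Lipschitz functions with $\cO(\eps^{-1})$ Euclidean projections instead of $\cO(\eps^{-2})$. They point out that their argument is tied to the Euclidean norm. Since it works by smoothing $f$, it gives nothing when $f$ is already smooth. {\sc Woodworth \& Srebro} \cite{WooS} proved lower bounds for Euclidean proximal oracles of finite sums. For smooth $f$ and general $\psi$ and $C$, we know of no method with an exponent below $1/2$ in the number of auxiliary problems, if the dimension may enter only through logarithms.

Recently, {\sc Bullins} et al.\ \cite{BulGMM} and {\sc Loginov} et al.\ \cite{LogG} showed that fewer \emph{gradients} suffice on the $\ell_1$ ball when the regularity of $f$ is measured in the \emph{Euclidean} norm. The exponent $1/(1+2\nu)$ occurs in \cite{LogG}, for a different question. The class of objectives there is smaller than (\ref{e.holder}), the feasible set is known, and computations with it are free.

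\subsection{Contribution}
We determine the number of auxiliary problems in (S1) and (S2) up to logarithmic factors; see Table~\ref{t.main}. It is at most
\[
\cO\left((L/\eps)^{\frac1{1+2\nu}}\ln^5(nL/\eps)\right)
\]
(Theorem~\ref{t.main}). The exponent cannot be lowered, even for randomized methods that are given $f$, if $n$ is at least a fixed polynomial in $L/\eps$ (Theorem~\ref{t.lower}). For smooth problems, the optimal error after $T$ auxiliary problems therefore decays as $T^{-3}$, whereas accelerated methods guarantee $T^{-2}$. If, in addition, $h-\mu\omega$ is convex in (S1), about $(L/\mu)^{1/3}$ auxiliary problems suffice (Corollary~\ref{c.strong}).

\begin{table}[htbp]
\caption{Number of auxiliary problems in high dimension for fixed $\nu\in{]0,1]}$, without logarithmic factors. The last lower bound is for deterministic methods.}\label{t.main}
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
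\begin{tabular}{|l|c|c|c|}\hline
{\bf Prox-function}&{\bf Accelerated methods}&{\bf New upper bound}&{\bf New lower bound}\\\hline
(S1), (S2), $\nu=1$&$\eps^{-1/2}$&$\eps^{-1/3}$&$\eps^{-1/3}$\\\hline
(S1), (S2)&$\eps^{-2/(1+3\nu)}$&$\eps^{-1/(1+2\nu)}$&$\eps^{-1/(1+2\nu)}$\\\hline
Euclidean&$\eps^{-2/(1+3\nu)}$&---&$\eps^{-1/(1+\nu)}$\\\hline
Worst norm and $\omega$&$\eps^{-2/(1+3\nu)}$&---&$\eps^{-2/(1+3\nu)}$\\\hline
\end{tabular}
\end{center}
\end{table}

We give two few-subproblem gradient algorithms (FSGA). FSGA-1 is deterministic and covers every $\nu\in{]0,1]}$, but it uses $f$ without limit. FSGA-2 is a randomized version for $\nu=1$ that uses only the first-order oracle of $f$, with about $(L/\eps)^{4/3}$ calls in expectation (Theorem~\ref{t.smooth}). Thus the saving in auxiliary problems is paid for with extra gradients. Both schemes evaluate $f$ outside $Q$.

The schemes split the variable into a copy $x$ for $\psi$ and $C$ and a copy $u$ for $f$, and search for the multiplier of the constraint $x=u$. Two facts make this search short. First, all residuals $x-u$ of a stage are controlled by one diagonal metric of polylogarithmic trace, although they may occupy different coordinates at different times. Second, a function that is smooth in the $\ell_1$ norm hardly notices Gaussian noise whose covariance is such a metric. Noise of this kind stabilizes the multiplier.

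We use several known ideas. The level framework with aggregated half-spaces follows {\sc Ben-Tal \& Nemirovski} \cite{BenN}. Weighting dual coordinates by primal ones is the idea behind the regularizer of {\sc Sherman} \cite{She}. The stability of a Gaussian average of maximizers is the Steiner point argument of {\sc Bubeck} et al.\ \cite{BubKLLS}, which \cite{LogG} applies in the primal space. We apply a regularized version in the dual space, with a covariance that is discovered during the run.

Section~\ref{s.cuts} builds the diagonal metric. Section~\ref{s.fsga} describes the search for the multiplier and analyzes FSGA-1. Section~\ref{s.appl} treats FSGA-2, Section~\ref{s.lower} proves the lower bounds, and Section~\ref{s.final} lists what remains open.

\subsection{Preliminaries \& notation}
Let $Q^\circ$ be the set of positive vectors of $Q$ in (S1), and $Q^\circ:=Q$ in (S2). Throughout we assume $0<\eps\leq L$ and

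\medskip\noindent
{\bf (H1)} $\psi$ is finite at some point of $C\cap Q^\circ$.

\medskip\noindent
We put $t_+:=\max\{t,0\}$. Constants in $\cO$ are absolute. The symbol $\tO$ also hides fixed powers of $\ln(n(L+\mu)/\eps)$ and $\ln(2/\gamma)$, where $\mu$ is a strong convexity parameter (zero if there is none) and $\gamma$ is a failure probability. Condition (\ref{e.holder}) gives
\begin{equation}\label{e.descent}
f(z)\leq f(x)+\ip{\nabla f(x)}{z-x}+\frac{L}{1+\nu}\|z-x\|_1^{1+\nu}.
\end{equation}
We use the standard fact that a closed convex function is $1/K$-strongly convex in $\|\cdot\|_\infty$ if and only if its conjugate has a $K$-Lipschitz gradient from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

The Bregman distance is $B(x,z):=\omega(x)-\omega(z)-\ip{\nabla\omega(z)}{x-z}$ for $x\in Q$, $z\in Q^\circ$. Let $x^\omega$ minimize $\omega$ on $Q$. In both setups,
\[
B(x,z)\geq\tfrac12\|x-z\|_1^2,\qquad B(x,x^\omega)\leq3\ln n .
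\]
If $m\in Q^\circ$ and $\phi$ is closed, convex, and finite somewhere on $Q^\circ$, then the minimizer $x^+$ of $\phi+B(\cdot,m)$ on $Q$ lies in $Q^\circ$. It satisfies the three-point inequality
\begin{equation}\label{e.three}
\phi(x^+)+B(x^+,m)+B(z,x^+)\leq\phi(z)+B(z,m)\qquad\forall\,z\in Q .
\end{equation}
The second derivative of one term of $\omega$ is $1/t$ in (S1) and $e|t|^{p-2}$ in (S2). Both are at least $1/\max\{|t|,1/n\}$, so Taylor's formula gives
\begin{equation}\label{e.hell}
B(x,z)\geq\frac12\sum_j\frac{(x_j-z_j)^2}{\max\{|x_j|,|z_j|,1/n\}}\geq\frac12\|\chi(x)-\chi(z)\|_2^2,
\qquad\chi(x)_j:=\sqrt{\max\{|x_j|,1/n\}}.
\end{equation}
Squares, square roots, maxima, and inequalities of vectors are meant coordinatewise. For a positive vector $W$ we write $|y|_W^2:=\sum_jW_jy_j^2$.

\section{Localization by Bregman cuts}\label{s.cuts}
The schemes work in stages. A stage starts from $\bar x\in C$, a number $\bar\psi\geq\psi(\bar x)$, a center $m^0\in Q^\circ$, and numbers $\Delta,\Omega>0$ with
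\begin{equation}\label{e.stage}
\bar h:=f(\bar x)+\bar\psi\leq h^*+\Delta,\qquad\Delta\leq3L,\qquad B(x^*,m^0)\leq\Omega,\qquad\|\bar x-m^0\|_1\leq2\sqrt\Omega .
\end{equation}
Its task is to replace $\Delta$ by $\frac{15}{16}\Delta$. We set
\[
\ell:=\bar h-\Delta/2,\qquad\bar y:=\nabla f(\bar x),\qquad G:=L^{\frac1{1+\nu}}\Delta^{\frac\nu{1+\nu}},\qquad\sigma:=\min\{1,\sqrt\Omega\}.
\]
Let $K=2^J$, where $J\geq1$ is the least integer with $K^{1+2\nu}\geq(256\sigma)^{1+\nu}L/\Delta$. The remaining parameters are
\begin{equation}\label{e.par}
\begin{array}{c}
\rho:=\sigma/\sqrt K,\qquad\theta:=2GK^{-\frac\nu{1+\nu}},\qquad\delta:=\theta^2/K,\qquad P:=6K\max\{1,\Omega\},\\[2mm]
w:=4+8\Omega(1+\log_2P)^2,\qquad\Lambda:=\sqrt{2\ln(4wK)},\\[2mm]
M:=18J^2\ln(2n+1)+\Lambda^2w,\qquad\Gamma:=4G\sqrt{KM}.
\end{array}
\end{equation}
The numbers $w$, $\Lambda$, and $M$ will be polylogarithmic. The choice of $K$ ensures
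\begin{equation}\label{e.key}
\rho^2\theta\leq\rho\sqrt\delta=\sigma\theta/K\leq\Delta/128 .
\end{equation}

Let a center $m\in Q^\circ$ and a multiplier $y\in\R^n$ be given. A \emph{pair} for $(m,y)$ consists of points $x\in C$ and $u\in Q$, with a known number $\psi'\geq\psi(x)$, such that
\begin{equation}\label{e.pair}
\psi'+f(u)+\ip{y}{x-u}\leq\ell+\Delta/8,\qquad B(x,m)+B(u,m)\leq2\rho^2 .
\end{equation}
A \emph{cut} at $m$ is a set $H\subseteq Q$, described by one linear inequality, that contains every $z\in C$ with $h(z)\leq\ell$ and on which $B(\cdot,m)\geq\rho^2/3$.

The first result says that the residual of a pair is small in a weighted norm.

\begin{prop}\label{p.local}
Let $(x,u)$ satisfy (\ref{e.pair}), let $v:=x-u$, and let $W\geq\chi(m)^2$. Then $\|v\|_1\leq3\rho$ and
\begin{equation}\label{e.local}
|\ip{d}{v}|\leq3\rho|d|_W+4\rho^2\|d\|_\infty\qquad\forall\,d\in\R^n .
\end{equation}
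\end{prop}

\begin{proof}
Put $A:=\sum_j|d_j||x_j-m_j|$. The denominators in (\ref{e.hell}) with $z=m$ are at most $W_j+|x_j-m_j|$. By the Cauchy--Schwarz inequality, $A^2\leq2B(x,m)(|d|_W^2+\|d\|_\infty A)$. Hence
\[
A\leq\sqrt{2B(x,m)}\,|d|_W+2B(x,m)\|d\|_\infty .
\]
We add the same bound for $u$ and use $\sqrt{2B(x,m)}+\sqrt{2B(u,m)}\leq2\sqrt2\rho$. This last inequality also bounds $\|v\|_1$.
\end{proof}

The next result is the only place in a stage where auxiliary problems are solved.

\begin{prop}\label{p.scan}
Let $m\in Q^\circ$ and $\|y-\bar y\|_\infty\leq\Gamma$. With $\cO(\ln(LKM/\Delta))$ auxiliary problems one finds either a pair for $(m,y)$ or a cut at $m$.
\end{prop}

\begin{proof}
For $\eta>0$, let $x_\eta$ solve (\ref{e.aux}) with $g=\eta y-\nabla\omega(m)$ and $S=\eta$. Put $F:=\eta(f-\ip{y}{\cdot})$, and take $u_\eta\in Q$ and $\wh u_\eta\in Q^\circ$ such that
\begin{equation}\label{e.uprox}
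F(u_\eta)+B(u_\eta,m)+2B(z,\wh u_\eta)\leq F(z)+2B(z,m)\qquad\forall\,z\in Q .
\end{equation}
By (\ref{e.three}), the minimizer of $F+2B(\cdot,m)$ on $Q$ can serve as both points. It involves neither $\psi$ nor $C$. Define
\[
e_\eta:=\psi(x_\eta)+f(u_\eta)+\ip{y}{x_\eta-u_\eta}-\ell,\qquad d_\eta:=B(x_\eta,m)+B(u_\eta,m).
\]
Adding (\ref{e.three}) for $x_\eta$ to (\ref{e.uprox}), we obtain, for $z\in C$ with $h(z)\leq\ell$,
\begin{equation}\label{e.cut}
\eta e_\eta+d_\eta+B(z,x_\eta)+2B(z,\wh u_\eta)\leq3B(z,m).
\end{equation}
This inequality is linear in $z$, because $\omega(z)$ cancels. We try $\eta=2^{-j}\cdot8\rho^2/\Delta$ for $j=0,1,\dots$, and apply the first of the following cases that holds.

(a) $\eta e_\eta+d_\eta\geq\rho^2$. Then (\ref{e.cut}) defines a cut.

(b) $e_\eta\leq\Delta/8$ and $d_\eta\leq2\rho^2$. Then $(x_\eta,u_\eta)$ is a pair.

(c) $e_\eta>0$. Since (a) fails, $d_\eta<\rho^2$ and $e_\eta<\rho^2/\eta$. Since (b) fails, this is not the first trial. The preceding trial ended in case (d), so $e_{2\eta}<0$. Put $A:=\eta e_\eta\in{]0,\rho^2[}$ and $A':=-\eta e_{2\eta}>0$. Then $d_\eta\leq\rho^2-A$ and $d_{2\eta}\leq\rho^2+2A'$. We average the points and the values of $\psi$ from the trials $\eta$ and $2\eta$, with weights proportional to $A'$ and $A$. The average of $e$ is zero, and that of $d$ is at most $\rho^2+AA'/(A+A')\leq2\rho^2$. By convexity we obtain a pair.

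(d) Otherwise $e_\eta\leq0$ and $d_\eta>2\rho^2$, so $-\eta e_\eta>\rho^2$. We go to the next trial.

The set $Q$ has diameter at most $2$, and $\ell-h^*\leq3L$. By convexity of $f$,
\[
-e_\eta\leq\ell-h(x_\eta)+2\|y-\nabla f(x_\eta)\|_\infty\leq7L+2\Gamma .
\]
Thus case (d) requires $2^j<8(7L+2\Gamma)/\Delta$. Since $G\leq3L$, the bound follows.
\end{proof}

After a cut we move the center. For an integer $s\geq1$, let $s^-$ be $s$ minus the largest power of two that divides $s$. For a center $m^t$, put
\[
\tau_t:=B(m^t,m^0),\qquad H_t:=\{z\in Q\mid B(z,m^t)+\tau_t\leq B(z,m^0)\}.
\]
The set $H_t$ is again given by one linear inequality, and $H_0=Q$. If $H$ is a cut at $m^{s-1}$, we set
\begin{equation}\label{e.center}
m^s:=\argmin\{B(z,m^0)\mid z\in H\cap H_{s-1}\cap H_{s^-}\}.
\end{equation}
We say that the update \emph{fails} if this intersection contains no $z\in Q^\circ$ with $B(z,m^0)\leq2\Omega$. Problem (\ref{e.center}) is a Bregman projection onto $Q$ with three linear constraints, and does not use $\psi$ or $C$.

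Part (iii) below provides the common metric. Its proof is the dyadic argument of Rademacher and Menshov for orthogonal series, cf.\ \cite{KasS}.

\begin{prop}\label{p.center}
(i) If an update fails, then $h^*\geq\ell$.\\
(ii) At most $P$ updates succeed.\\
(iii) The vector $W:=\max_{t\leq s}\chi(m^t)^2$ satisfies $\sum_jW_j\leq w$.
\end{prop}

\begin{proof}
(i) Suppose $h^*<\ell$. Moving $x^*$ slightly towards the point in (H1), we get $z\in C\cap Q^\circ$ with $h(z)\leq\ell$ and $B(z,m^0)\leq2\Omega$. This point lies in every cut. If it lies in $H_0,\dots,H_{s-1}$, then update $s$ succeeds, and (\ref{e.three}) gives $z\in H_s$. So no update fails.

(ii) A successful update has $m^s\in Q^\circ$ and $\tau_s\leq2\Omega$. Since $m^s\in H\cap H_{s-1}$, we have $\tau_s\geq\tau_{s-1}+\rho^2/3$. Hence $s\leq6\Omega/\rho^2=P$.

(iii) Put $D^t:=\chi(m^t)-\chi(m^{t^-})$. By (\ref{e.hell}) and $m^t\in H_{t^-}$, we have $\|D^t\|_2^2\leq2(\tau_t-\tau_{t^-})$. Let $I_i:=\{t\leq s\mid t-t^-=2^i\}$. The intervals $]t^-,t]$ with $t\in I_i$ are disjoint, so $\sum_{t\in I_i}\|D^t\|_2^2\leq4\Omega$. The chain $t,t^-,(t^-)^-,\dots$ reaches $0$ and meets each $I_i$ at most once. Therefore
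\[
\sqrt W\leq\chi(m^0)+\sum_{0\leq i\leq\log_2P}\Big(\sum_{t\in I_i}(D^t)^2\Big)^{1/2}.
\]
The Euclidean norm of the right-hand side is at most $\sqrt2+2\sqrt\Omega\,(1+\log_2P)\leq\sqrt w$.
\end{proof}

\section{Few-subproblem gradient methods}\label{s.fsga}
Suppose that a stage has found pairs $(x^i,u^i)$, with values $\psi^i$, for multipliers $y^i$, $i=1,\dots,k$. Put $v^i:=x^i-u^i$ and $(x^0,\psi^0):=(\bar x,\bar\psi)$. We define
\[
\begin{array}{c}
Y:=\{y\mid f(z)\geq f(\bar x)+\ip{y}{z-\bar x}-\Delta~~\forall\,z\in V\},\\[2mm]
q_i(y):=(\Delta/4-\ip{y-y^i}{v^i})_+,\qquad Y_k:=\{y\in Y\mid q_1(y)=\dots=q_k(y)=0\}.
\end{array}
\]
Thus $Y$ is the $\Delta$-subdifferential of $f$ at $\bar x$, and each pair removes a part of it. The stage has reached its goal when nothing is left.

\begin{prop}\label{p.hull}
If $Y_k=\emptyset$, then
\begin{equation}\label{e.hull}
\wt h:=\min\Big\{f\Big(\sum_{i=0}^k\lambda_ix^i\Big)+\sum_{i=0}^k\lambda_i\psi^i~\Big|~\lambda\geq0,~\sum_{i=0}^k\lambda_i=1\Big\}
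\end{equation}
satisfies $\wt h<\bar h-\Delta/8$.
\end{prop}

\begin{proof}
Let $\lambda$ be optimal and $\wt y:=\nabla f(\sum_i\lambda_ix^i)$. The optimality condition and the convexity of $f$ give
\[
\psi^i+f(u)+\ip{\wt y}{x^i-u}\geq\wt h\qquad\forall\,u\in V,~i=0,\dots,k .
\]
For $i=0$, together with $\wt h\geq h^*\geq\bar h-\Delta$, this shows $\wt y\in Y$. For $i\geq1$ and $u=u^i$, it gives $\ip{\wt y-y^i}{v^i}\geq\wt h-\bar h+3\Delta/8$ by (\ref{e.pair}). Since $\wt y\notin Y_k$, the left-hand side is below $\Delta/4$ for some $i$.
\end{proof}

The smoothness of $f$ enters through the next result: up to a small error, $Y$ carries a function of small range that is strongly convex in the $\ell_\infty$ norm. For $\nu<1$ we build it by chaining nets, which are obtained by a greedy argument in the spirit of {\sc Zhang} \cite{Zha}.

\begin{prop}\label{p.reg}
Let $\mathcal B:=\{0\}$ if $\nu=1$ and $\mathcal B:=\{b\mid\|b\|_\infty\leq\theta\}$ otherwise. There is a closed convex function $R:\R^n\to[0,+\infty]$, independent of $\psi$ and $C$ and $1/K$-strongly convex in $\|\cdot\|_\infty$, such that every $y\in Y$ has a decomposition
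\begin{equation}\label{e.dec}
y=\bar y+a+b,\qquad R(a)\leq18J^2\theta^2\ln(2n+1),\qquad b\in\mathcal B .
\end{equation}
Moreover, $\|y-\bar y\|_\infty\leq2G$ on $Y$.
\end{prop}

\begin{proof}
For $j=0,\dots,J$, define $t_j$ by $Lt_j^{1+\nu}=2^{-j}\Delta$, and put
\[
r_j:=2Lt_j^\nu=2G\,2^{-\frac{j\nu}{1+\nu}},\qquad
\mathcal N_j:=\{\nabla f(\bar x+t_jz)\mid z\in\mathbb Z^n,~\|z\|_1<2^j\}.
\]
Then $\mathcal N_0=\{\bar y\}$, $|\mathcal N_j|\leq(2n+1)^{2^j}$, and $r_J=\theta$.

Let $y\in Y$. The function $f-\ip{y}{\cdot}$ is within $\Delta$ of its infimum at $\bar x$. If one of its partial derivatives exceeds $r_j$ in absolute value, then by (\ref{e.descent}) a coordinate step of length $t_j$ lowers it by more than $r_jt_j-Lt_j^{1+\nu}=2^{-j}\Delta$. Starting from $\bar x$, fewer than $2^j$ such steps are possible. Hence there is $c^j\in\mathcal N_j$ with $\|y-c^j\|_\infty\leq r_j$. For $j=0$ this is the last claim.

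For $\nu=1$, take
\begin{equation}\label{e.R1}
R(a):=\frac LK\sup_{z\in V}\{\ip{\bar y+a}{z}-f(\bar x+z)+f(\bar x)\}.
\end{equation}
This function is nonnegative and $1/K$-strongly convex. For $y\in Y$ we have $R(y-\bar y)\leq L\Delta/K=\theta^2/4$.

For $\nu<1$ and $j\geq1$, let $\mathcal A_j$ consist of the vectors in $\mathcal N_j-\mathcal N_{j-1}$ of $\ell_\infty$ norm at most $3r_j$. Define
\[
R(a):=\min\Big\{\frac{9J}K\sum_{j=1}^Jr_j^2\sum_{c\in\mathcal A_j}\pi_j(c)\ln\big(|\mathcal A_j|\pi_j(c)\big)~\Big|~a=\sum_{j=1}^J\sum_{c\in\mathcal A_j}\pi_j(c)\,c\Big\},
\]
where each $\pi_j$ is a probability vector on $\mathcal A_j$. If $\pi$ and $\pi'$ represent $a$ and $a'$, then
\[
\|a-a'\|_\infty^2\leq9J\sum_jr_j^2\|\pi_j-\pi_j'\|_1^2 .
\]
The entropy is $1$-strongly convex in $\|\cdot\|_1$, so $R$ is $1/K$-strongly convex in $\|\cdot\|_\infty$. It is nonnegative, and closed by compactness.

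Since $r_{j-1}\leq\sqrt2r_j$, we have $c^j-c^{j-1}\in\mathcal A_j$. The point masses at these vectors represent $a:=c^J-\bar y$, and $b:=y-c^J\in\mathcal B$. Finally, $\ln|\mathcal A_j|\leq2^{j+1}\ln(2n+1)$ and $2^jr_j^2\leq2^Jr_J^2=K\theta^2$, which gives (\ref{e.dec}).
\end{proof}

We can now say how the multipliers are chosen. For a positive vector $W$ and $\xi\in\R^n$, let
\begin{equation}\label{e.Phi}
\Phi_{k,W}(\xi):=\max_{a\in\R^n,\,b\in\mathcal B}\Big\{\Lambda\sqrt\delta\,\ip{\xi}{a}-R(a)-\frac12|b|_W^2-\frac1{2\rho^2}\sum_{i=1}^kq_i(\bar y+a+b)^2\Big\},
\end{equation}
and let $(a(\xi),b(\xi))$ be the unique maximizer. With $\xi$ a centered Gaussian vector of covariance $\mathrm{diag}(W)$, we define the potential and the multiplier
\begin{equation}\label{e.sel}
\Psi(k,W):=\E\,\Phi_{k,W}(\xi),\qquad y(k,W):=\bar y+\E[a(\xi)+b(\xi)].
\end{equation}

\begin{prop}\label{p.pot}
(i) We have $\Psi(k,W)\leq\frac12\Lambda^2\theta^2\sum_jW_j$. For $W'\geq W$,
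\[
\Psi(k,W')\leq\Psi(k,W)+\frac12\Lambda^2\theta^2\sum_j(W_j'-W_j).
\]
(ii) Let $\sum_jW_j\leq w$, and let $\bar y+\wt a+\wt b$ be a point of $Y_k$, decomposed as in (\ref{e.dec}). Then
\[
\Psi(k,W)\geq\tfrac12\Lambda^2\theta^2w-M\theta^2,\qquad\E\|a(\xi)-\wt a\|_\infty^2\leq2KM\theta^2,\qquad\|y(k,W)-\bar y\|_\infty\leq\Gamma .
\]
\end{prop}

\begin{proof}
(i) By strong convexity of $R$, the function $\Phi:=\Phi_{k,W}$ has gradient $\Lambda\sqrt\delta\,a(\xi)$. Since $K\delta=\theta^2$, it satisfies
\[
\Phi(\xi+d)\leq\Phi(\xi)+\ip{\nabla\Phi(\xi)}{d}+\tfrac12\Lambda^2\theta^2\|d\|_1^2 .
\]
Adding an independent centered variable to \emph{one} coordinate of $\xi$ therefore raises $\E\,\Phi$ by at most $\frac12\Lambda^2\theta^2$ times its variance. We do this for one coordinate after another. Both claims follow, because $\Phi(0)\leq0$ and $\Phi_{k,W'}\leq\Phi_{k,W}$.

(ii) At $(\wt a,\wt b)$ all penalties $q_i$ vanish. So the expression in braces in (\ref{e.Phi}) has expectation at least
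\[
-18J^2\theta^2\ln(2n+1)-\tfrac12\theta^2w\geq\tfrac12\Lambda^2\theta^2w-M\theta^2 .
\]
By strong concavity, $\Phi(\xi)$ exceeds this expression by at least $\|a(\xi)-\wt a\|_\infty^2/(2K)$. With (i), this gives the first two bounds. Finally,
\[
\|y(k,W)-\bar y\|_\infty\leq2G+\theta\sqrt{2KM}+2\theta\leq\Gamma,
\]
because $\theta\leq2G$ and $KM\geq36$.
\end{proof}

\subsection{Novel few-subproblem algorithms}
The following theorem shows that every pair lowers the potential by a fixed amount.

\begin{thm}\label{t.drop}
Let $W\geq\chi(m)^2$ and $\sum_jW_j\leq w$. Let the $k$th pair be a pair for $(m,y^k)$, where
\begin{equation}\label{e.acc}
\|y^k-y(k-1,W)\|_\infty\leq\sqrt\delta .
\end{equation}
Then $\Psi(k,W)\leq\Psi(k-1,W)-\delta$.
\end{thm}

\begin{proof}
Let $(a,b)$ and $(a^+,b^+)$ be the maximizers for $k-1$ and $k$, as functions of $\xi$. Put $X:=\Phi_{k-1,W}-\Phi_{k,W}$ and $q:=q_k(\bar y+a^++b^+)$. Strong concavity gives
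\begin{equation}\label{e.X}
X\geq\frac1{2K}\|a^+-a\|_\infty^2+\frac12|b^+-b|_W^2+\frac{q^2}{2\rho^2}\geq0 .
\end{equation}
Suppose that $\E X<\delta$, and put $\alpha:=\E(a^+-a)$ and $\beta:=\E(b^+-b)$. By (\ref{e.X}), Jensen's inequality, and the definition of $\mathcal B$,
\begin{equation}\label{e.easy}
\|\alpha\|_\infty\leq\sqrt2\,\theta,\qquad\|\beta\|_\infty\leq2\theta,\qquad|\beta|_W\leq\sqrt{2\delta},\qquad\E q\leq\rho\sqrt{2\delta}.
\end{equation}

The noise yields a much better bound for $|\alpha|_W$ than the one implied by (\ref{e.easy}). Write $\xi_j=\sqrt{W_j}\,\zeta_j$ with $\zeta$ standard Gaussian. The gradient $\nabla X=\Lambda\sqrt\delta\,(a-a^+)$ is Lipschitz continuous, and Gaussian integration by parts gives
\[
\E[X\zeta_j]=-\Lambda\sqrt\delta\,\sqrt{W_j}\,\alpha_j .
\]
Hence $\Lambda\sqrt\delta\,|\alpha|_W=\E[XZ]$, where $Z$ is the inner product of $\zeta$ with a suitable unit vector. The Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BouLM} states that $\mathrm{Var}\,X\leq\E|\nabla X|_W^2$. With (\ref{e.X}), it gives
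\[
\E X^2\leq\delta^2+\Lambda^2\delta\,w\cdot2K\delta\leq3\Lambda^2wK\delta^2 .
\]
Since $\Lambda\geq2$, we also have
\[
\E(Z-\Lambda)_+^2\leq e^{-\Lambda^2/2}\int_0^\infty t^2e^{-\Lambda t}\,dt\leq\frac1{4\Lambda^2wK}.
\]
Because $X\geq0$, the Cauchy--Schwarz inequality now shows
\[
\E[XZ]\leq\Lambda\,\E X+\E[X(Z-\Lambda)_+]\leq(\Lambda+1)\delta .
\]
Thus $|\alpha|_W\leq\frac32\sqrt\delta$.

It follows that $|\alpha+\beta|_W\leq3\sqrt\delta$ and $\|\alpha+\beta\|_\infty\leq4\theta$. By the definition of $q_k$, (\ref{e.acc}), (\ref{e.easy}), Proposition~\ref{p.local}, and (\ref{e.key}),
\[
\begin{split}
\frac\Delta4&\leq\E q+\ip{y(k-1,W)-y^k}{v^k}+\ip{\alpha+\beta}{v^k}\\
&\leq(\sqrt2+3+9)\rho\sqrt\delta+16\rho^2\theta\leq\frac{30}{128}\Delta<\frac\Delta4 .
\end{split}
\]
This contradiction proves $\E X\geq\delta$.
\end{proof}

To start the method, we solve (\ref{e.aux}) with $S=3\ln n/L$ and $g=S\nabla f(x^\omega)-\nabla\omega(x^\omega)$. By (\ref{e.descent}) and (\ref{e.three}), the solution $\bar x$ satisfies $h(\bar x)\leq h^*+L+2L$. The full scheme is as follows.

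\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$\nu$, $L$, $\eps$, and the starting point $\bar x$ above;}
\KwOut{$\bar x$;}
$\bar\psi=\psi(\bar x)$;~ $\Delta=3L$\;
\While{$\Delta>\eps$}{
  $m^0=x^\omega$;~ $\Omega=3\ln n$\;
  compute the parameters (\ref{e.par});~ $s=k=0$;~ $W=\chi(m^0)^2$\;
  \While{$k\leq KM$ and no update has failed}{
    let $y$ be $y(k,W)$, clipped coordinatewise to $\|y-\bar y\|_\infty\leq\Gamma$\;
    apply Proposition~\ref{p.scan} to $(m^s,y)$\;
    if it gives a pair, store it with $y^{k+1}=y$ and set $k=k+1$\;
    if it gives a cut, try (\ref{e.center}) for $m^{s+1}$; on success set $s=s+1$, $W=\max\{W,\chi(m^s)^2\}$\;
  }
  solve (\ref{e.hull}) to accuracy $\Delta/16$\;
  set $(\bar x,\bar\psi)=\sum_i\lambda_i(x^i,\psi^i)$ if this lowers $\bar h$;~ $\Delta=\frac{15}{16}\Delta$\;
}
\caption{{\bf FSGA-1} (few-subproblem gradient algorithm)}
\end{algorithm}
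\medskip

We call a pass of the inner loop a \emph{round}. The next result gives the complexity of FSGA-1.

\begin{thm}\label{t.main}
In (S1) or (S2), let (\ref{e.holder}) hold with $\nu\in{]0,1]}$, and let (H1) hold. Then FSGA-1, which has unlimited access to $f$, returns an $\eps$-solution of (\ref{e.prob}) after solving
\begin{equation}\label{e.compl}
\cO\left((L/\eps)^{\frac1{1+2\nu}}\ln^5(nL/\eps)\right)
\end{equation}
auxiliary problems.
\end{thm}

\begin{proof}
We show that a stage satisfying (\ref{e.stage}) ends with $\bar h\leq h^*+\frac{15}{16}\Delta$. If an update fails, Proposition~\ref{p.center}(i) already gives $\bar h\leq h^*+\Delta/2$.

Otherwise the inner loop ends with $k>KM$. Suppose that $Y_k\neq\emptyset$. Then all earlier sets $Y_i$ are nonempty too. The vector $W$ only increases, and $\sum_jW_j\leq w$ by Proposition~\ref{p.center}(iii). By Proposition~\ref{p.pot}(ii), the clipping was never active, so (\ref{e.acc}) held for every pair. We add the decreases from Theorem~\ref{t.drop} and the increases from Proposition~\ref{p.pot}(i), and get
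\[
\tfrac12\Lambda^2\theta^2w-M\theta^2\leq\Psi(k,W)\leq\tfrac12\Lambda^2\theta^2w-k\theta^2/K .
\]
This contradicts $k>KM$. Hence $Y_k=\emptyset$, and by Proposition~\ref{p.hull} the stage lowers $\bar h$ by at least $\Delta/16$. The new $\bar x$ lies in $C$, and $\bar\psi\geq\psi(\bar x)$ by convexity.

By Proposition~\ref{p.center}(ii), a stage has at most $P+KM+2$ rounds. It therefore solves
\begin{equation}\label{e.count}
\cO\big((P+KM)\ln(LKM/\Delta)\big)
\end{equation}
auxiliary problems. Here $K=\cO((L/\Delta)^{1/(1+2\nu)})$, $P=\cO(K\ln n)$, $w=\cO(\ln^3(nL/\eps))$, and $M=\cO(\ln^4(nL/\eps))$. Summing the geometric series over the stages gives (\ref{e.compl}).
\end{proof}

Under strong convexity only the choice of $m^0$ and $\Omega$ changes.

\begin{cor}\label{c.strong}
In (S1), assume in addition that $h-\mu\omega$ is convex on $C$ for a known $\mu>0$. In each stage of FSGA-1, use
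\[
t:=\min\{1,\Delta/\mu\},\qquad m^0:=(1-t)\bar x+tx^\omega,\qquad\Omega:=6t\,(9+4\ln(n/t)).
\]
Then an $\eps$-solution is found with $\tO(1+\kappa^{1/(1+2\nu)})$ auxiliary problems, where
\[
\kappa:=L\,\mu^{-\frac{1+\nu}2}\eps^{-\frac{1-\nu}2}.
\]
For $\nu=1$ this number is $\tO(1+(L/\mu)^{1/3})$.
\end{cor}

\begin{proof}
We check (\ref{e.stage}). Clearly $\|\bar x-m^0\|_1\leq2t\leq2\sqrt\Omega$. If $t=1$, then $B(x^*,m^0)\leq\ln n\leq\Omega$.

Let $t<1$, and put $d(x,z):=\|\sqrt x-\sqrt z\|_2$. It is well known that $d(x,z)^2\leq\min\{B(x,z),\|x-z\|_1\}$. Applying (\ref{e.three}) to $\phi=h/\mu-B(\cdot,x^\omega)$, restricted to $C$, gives $B(\bar x,x^*)\leq\Delta/\mu=t$. Hence $d(x^*,m^0)^2\leq2t+4t$. For $r\geq0$,
\[
r\ln r-r+1\leq(9+4(\ln r)_+)(\sqrt r-1)^2 ;
\]
indeed, the left-hand side is at most $(r-1)^2$ for $r\leq4$, and at most $r\ln r$ for $r\geq4$. We take $r=x_j^*/m_j^0\leq n/t$, multiply by $m^0_j$, and sum over $j$. This gives $B(x^*,m^0)\leq\Omega$.

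Now $\Omega=\cO(\ln n)$ and $\sigma^2=\tO(\Delta/\mu)$, so $K=\tO(1+\kappa^{1/(1+2\nu)})$ in every stage. There are $\cO(\ln(3L/\eps))$ stages, and (\ref{e.count}) applies to each.
\end{proof}

\section{Applicability to smooth black-box problems}\label{s.appl}
FSGA-1 uses $f$ in three computations: (\ref{e.uprox}), (\ref{e.sel}), and (\ref{e.hull}). In this section $\nu=1$, and we carry them out with the first-order oracle of $f$.

For the first one we use the estimation sequence of ASGA-1 \cite{Aho}, with $B(\cdot,m)$ as the simple part of the objective. Its own subproblems are posed on $Q$ and involve neither $\psi$ nor $C$.

\begin{prop}\label{p.inner}
Points satisfying (\ref{e.uprox}) can be found with $N:=\lceil2\sqrt{\eta L}\rceil$ oracle calls.
\end{prop}

\begin{proof}
Put $s_j:=2j/(N(N+1))$ and $S_j:=s_1+\dots+s_j$. Then $S_N=1$ and $\eta Ls_j^2\leq S_j$. Start from $z^0=\wt u^0=m$ and $\phi_0:=B(\cdot,m)$. Let $l_j$ be the linearization of $F$ at $(S_{j-1}\wt u^{j-1}+s_jz^{j-1})/S_j$, and set
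\[
\phi_j:=\phi_{j-1}+s_j(l_j+B(\cdot,m)),\qquad z^j:=\argmin_Q\phi_j,\qquad\wt u^j:=(S_{j-1}\wt u^{j-1}+s_jz^j)/S_j .
\]
Strong convexity of $\phi_{j-1}$ and (\ref{e.descent}) give
\[
\begin{split}
\phi_j(z^j)&\geq\phi_{j-1}(z^{j-1})+\tfrac12\|z^j-z^{j-1}\|_1^2+s_j(l_j(z^j)+B(z^j,m)),\\
S_jF(\wt u^j)&\leq S_{j-1}F(\wt u^{j-1})+s_jl_j(z^j)+\tfrac12\|z^j-z^{j-1}\|_1^2 .
\end{split}
\]
Summing, and using the convexity of $B(\cdot,m)$, we get $F(\wt u^N)+B(\wt u^N,m)\leq\phi_N(z^N)$. The function $\phi_N$ is an affine minorant of $F$ plus $2B(\cdot,m)$. So (\ref{e.three}) gives (\ref{e.uprox}) with $u_\eta=\wt u^N$ and $\wh u_\eta=z^N$.
\end{proof}

The multiplier is estimated by sampling. The parameters below are those of Theorem~\ref{t.main} or Corollary~\ref{c.strong}.

\begin{prop}\label{p.sample}
Let $k\leq KM$, $\sum_jW_j\leq w$, and $\gamma'\in{]0,1[}$. With an expected number of $\tO(K^3\ln(2/\gamma'))$ oracle calls, one can compute $y$ with $\|y-\bar y\|_\infty\leq\Gamma$ and the following property. If $Y_k\neq\emptyset$, then $\|y-y(k,W)\|_\infty\leq\sqrt\delta$ with probability at least $1-\gamma'$.
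\end{prop}

\begin{proof}
Here $b=0$, and the conjugate of (\ref{e.R1}) has gradient $\nabla R^*(z)=\nabla f(\bar x+Kz/L)-\bar y$. Put $c_i:=\Delta/4+\ip{y^i-\bar y}{v^i}$. We have $t_+^2/(2\rho^2)=\max_{\lambda\geq0}\{\lambda t-\rho^2\lambda^2/2\}$. By Fenchel duality, $a(\xi)=\nabla R^*(z(\lambda^*))$, where $\lambda^*$ solves
\begin{equation}\label{e.dual}
\min_{\lambda\in\R^k,\,\lambda\geq0}~R^*(z(\lambda))-\sum_ic_i\lambda_i+\frac{\rho^2}2\|\lambda\|_2^2,\qquad z(\lambda):=\Lambda\sqrt\delta\,\xi+\sum_i\lambda_iv^i .
\end{equation}
For $k=0$ there is nothing to solve. For $k\geq1$, the bound $\|v^i\|_1\leq3\rho$ shows that the Euclidean condition number of (\ref{e.dual}) is at most $1+9Kk=\tO(K^2)$. It also shows that
\[
\|\lambda-\lambda^*\|_2\leq\frac{\sqrt\delta}{6K\rho\sqrt k}\quad\Longrightarrow\quad\|\nabla R^*(z(\lambda))-a(\xi)\|_\infty\leq\frac{\sqrt\delta}2 .
\]
By strong convexity, $\|\lambda^*\|_2$ is at most $\rho^{-2}$ times the norm of the gradient at $0$. Thus
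\[
\|\lambda^*\|_2\leq\rho^{-2}\sqrt k\,\big(\Delta+3\rho\Gamma+3\rho K\Lambda\sqrt\delta\,\|\xi\|_1\big).
\]
The ratio of this bound to the required distance is $1+\|\xi\|_1$ times a factor that is polynomially bounded in $n$ and $(L+\mu)/\eps$. Also $\E\|\xi\|_1\leq\sqrt{nw}$. For a problem with condition number $c$, the fast projected gradient method \cite[Section 2.2]{NesB} reduces the distance to the solution by a factor $r\geq1$ in $\cO(\sqrt c\,\ln(2cr))$ steps. Hence one sample of $a(\xi)$ is obtained to accuracy $\sqrt\delta/2$ with $\tO(K)$ oracle calls in expectation.

If $Y_k\neq\emptyset$, then by Proposition~\ref{p.pot}(ii) each coordinate of $a(\xi)$ has variance at most $2K^2M\delta$. By Chebyshev's inequality, the mean of $\lceil32K^2M\rceil$ exact samples is within $\sqrt\delta/2$ of its expectation in a given coordinate, with probability at least $3/4$. The coordinatewise median of $\cO(\ln(n/\gamma'))$ such means has this accuracy in all coordinates, with probability at least $1-\gamma'$. Inexact samples move the median by at most $\sqrt\delta/2$. We add $\bar y$ and clip to $\|y-\bar y\|_\infty\leq\Gamma$. This box contains $y(k,W)$, so clipping does not increase the error.
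\end{proof}

We define {\bf FSGA-2} as FSGA-1 with these two procedures, and with the fast gradient method of \cite{NesS} for (\ref{e.hull}).

\begin{thm}\label{t.smooth}
In (S1) or (S2), let (\ref{e.holder}) hold with $\nu=1$, let (H1) hold, and let $\gamma\in{]0,1[}$. With probability at least $1-\gamma$, FSGA-2 returns an $\eps$-solution of (\ref{e.prob}). It solves
\[
\cO\left((L/\eps)^{1/3}\ln^5(nL/\eps)\right)
\]
auxiliary problems, and its expected number of calls to the first-order oracle of $f$ is $\tO((L/\eps)^{4/3})$. Under the assumptions of Corollary~\ref{c.strong}, the two numbers are $\tO(1+(L/\mu)^{1/3})$ and $\tO(1+(L/\mu)^{4/3})$.
\end{thm}

\begin{proof}
The total number of rounds has a known deterministic bound. Let $\gamma'$ be $\gamma$ divided by this bound, and use fresh samples in each round. With probability at least $1-\gamma$, every round with $Y_k\neq\emptyset$ then has a multiplier of accuracy (\ref{e.acc}). This is all that the proof of Theorem~\ref{t.main} requires. The count (\ref{e.count}) holds for every outcome, since $\bar h$ never increases and Proposition~\ref{p.scan} uses only $\ell-h^*\leq3L$.

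A stage has $\tO(K)$ rounds, so Proposition~\ref{p.sample} costs $\tO(K^4)$ calls in expectation. In Proposition~\ref{p.inner} we have $\eta L\leq8\sigma^2L/(K\Delta)\leq K^2$, so it costs $\tO(K^2)$ calls per stage.

All points $x^i$ lie within $\ell_1$ distance $4\sqrt\Omega$ of $m^0$. On the simplex of weights, the objective of (\ref{e.hull}) equals $f(m^0+\sum_i\lambda_i(x^i-m^0))+\sum_i\lambda_i\psi^i$, whose gradient is $16L\Omega$-Lipschitz in the $\ell_1$ norm. The method of \cite{NesS} with the entropy reaches accuracy $\Delta/16$ in $\cO(1+\sqrt{L\Omega\ln(k+2)/\Delta})=\tO(K^{3/2})$ calls. Summing over the stages completes the proof.
\end{proof}

\section{Lower complexity bounds}\label{s.lower}
In this section $\psi\equiv0$. The method is given $f$ completely and may do any computation, and only $C$ is hidden. The first construction is a chain whose links belong alternately to $f$ and to $C$. Alternating chains with a tolerance in each link were used in \cite{WooS} for Euclidean proximal oracles. Here only the order of the links is hidden.

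\begin{thm}\label{t.lower}
Let $\nu\in{]0,1]}$, $T\geq1$, and $n\geq600(T+1)^6$.\\
(i) In (S1) and in (S2) there is a convex $f$ satisfying (\ref{e.holder}) with the following property. For every randomized method that solves at most $T$ auxiliary problems, there is a set $C$ satisfying (H1) such that, with probability at least $1/2$, the output $\wh x$ is infeasible or
\[
h(\wh x)-h^*\geq\frac{L}{128\,(T+1)^{1+2\nu}} .
\]
(ii) Let $Q$ be the Euclidean unit ball and $\omega=\frac12\|\cdot\|_2^2$, and let both norms in (\ref{e.holder}) be Euclidean. Then the same holds with the bound $L/(256\,(T+1)^{1+\nu})$.
\end{thm}

\begin{proof}
Let $N:=\lfloor n/2\rfloor$ and $U:=T+1$. We name $2N$ of the coordinates $x_1,x_1',\dots,x_N,x_N'$, and put $e(x):=((x_i-x_i')_+)_{i\leq N}$. Define
\[
\begin{array}{lll}
f(x):=\frac{L}{1+\nu}\|e(x)\|_{1+\nu}^{1+\nu},&\quad a:=(2U)^{-1}&\quad\text{in (i)},\\[2mm]
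f(x):=\frac{L}{4(1+\nu)}\|e(x)\|_2^{1+\nu},&\quad a:=(2U)^{-1/2}&\quad\text{in (ii)}.
\end{array}
\]
In (i), the nonzero partial derivatives are $\pm L(x_i-x_i')_+^\nu$, which gives (\ref{e.holder}). In (ii), the H\"older condition holds because $x\mapsto(x_i-x'_i)_i$ has norm $\sqrt2$, and $e\mapsto\|e\|_2^{\nu-1}e$ is $\nu$-H\"older with constant $2^{1-\nu}$, see \cite{RodN}.

Let $\tau:=a/(2U)$, and draw distinct indices $i_1,\dots,i_U$ uniformly at random. Put
\[
C_t:=\{x\in Q\mid x_{i_1}\geq a-\tau,~~x_{i_{s+1}}\geq x_{i_s}'-\tau~\text{ for }1\leq s<t\},\qquad C:=C_U .
\]
The point with $x_{i_s}=x_{i_s}'=a$ for all $s$, and zeros elsewhere, lies in $Q$ and satisfies these inequalities strictly. Hence (H1) holds and $h^*=0$. We call a coordinate \emph{large} if its absolute value exceeds $\tau/2$. A point of $Q$ has at most $r:=64U^4\geq4/\tau^2$ large coordinates.

Fix the random choices of the method. We may assume that it solves exactly $T$ auxiliary problems and that $\wh x\in Q$. Consider the modified run in which the $t$th auxiliary problem is solved over $C_t$ instead of $C$. Its linear term $g$ depends only on $i_1,\dots,i_{t-1}$, and its solution $x$ only on $i_1,\dots,i_t$. So for $s>t$, each of $x_{i_s}$ and $x_{i_s}'$ is large with probability at most $r/(N-U)$.

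It remains to control $x_{i_t}'$. Let $I$ be the set of indices other than $i_1,\dots,i_{t-1}$. The coordinates $x_i'$ with $i\in I$ do not occur in the inequalities that define $C_t$, and $Q$ and $\omega$ are invariant under permutations. If $i,j\in I$ and $g_j'\leq g_i'$, then $x_j'\geq x_i'$, since otherwise exchanging the two coordinates would give a second solution. Thus $x_{i_t}'>\tau/2$ forces $i_t$ into the set
\[
\big\{i\in I~\big|~\#\{j\in I\mid g_j'\leq g_i'\}\leq r\big\}.
\]
This set has at most $r$ elements and depends only on $i_1,\dots,i_{t-1}$. So this event also has probability at most $r/(N-U)$. The same bound holds for the event that $\wh x_{i_U}$ is large.

We need to exclude at most $2U^2$ of these events: for each $t\leq T$, the events $x_{i_s}'>\tau/2$ and $x_{i_{s+1}}<-\tau/2$ with $t\leq s\leq T$, and the last one. Since $2U^2r/(N-U)\leq1/2$, none occurs with probability at least $1/2$. Then every answer lies in $C\subseteq C_t$, so the modified run is the true run. If $\wh x\in C$, adding its inequalities gives
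\[
\sum_{s\leq T}(\wh x_{i_s}-\wh x_{i_s}')\geq a-U\tau-\wh x_{i_U}\geq a/4 .
\]
By H\"older's inequality, $f(\wh x)\geq\frac L2U^{-\nu}(a/4)^{1+\nu}$ in (i), and $f(\wh x)\geq\frac L8(U^{-1/2}a/4)^{1+\nu}$ in (ii). These imply the stated bounds. Averaging over the random choices of the method, we can fix one sequence $i_1,\dots,i_U$.
\end{proof}

Part (i) matches Theorems~\ref{t.main} and \ref{t.smooth}. It also shows that the exponent of $\kappa$ in Corollary~\ref{c.strong} cannot be lowered. To see this, take $\psi=\mu B(\cdot,x^\omega)$ with $\mu=\eps/\ln n$. This changes $h$ by at most $\eps$, only rescales the auxiliary problems, and gives $\kappa=\tO(L/\eps)$. Part (ii) shows that, for smooth problems, accelerated methods already solve the optimal order of Euclidean auxiliary problems.

The methods of \cite{Aho,NesU} allow any norm and any differentiable $1$-strongly convex prox-function. If $\omega$ varies by at most $\Omega$ between its minimizer and $x^*$, they reach the error $\cO(L\Omega^{(1+\nu)/2}T^{-(1+3\nu)/2})$ in $T$ iterations. In this generality, the single subproblem per gradient of ASGA-1 cannot be improved. To prove this, we choose a prox-function for which each auxiliary problem reveals one vertex of $C$, and then use the sparsity argument known for conditional gradient methods \cite{Jag}.

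\begin{thm}\label{t.general}
Let $\nu\in{]0,1]}$, $T\geq1$, and $\Omega:=10T/\nu$. There are a finite-dimensional normed space, a differentiable $1$-strongly convex function $\omega\geq0$ on it, and a convex $f$ whose gradient is $\nu$-H\"older with constant $L$ in this norm, with the following property. For every deterministic method that solves at most $T$ auxiliary problems, there is a compact convex set $C$ with $\max_C\omega\leq\Omega$ such that the output is infeasible or has error at least
\[
\tfrac1{160}\,L\,(\nu\Omega)^{\frac{1+\nu}2}\,T^{-\frac{1+3\nu}2}.
\]
\end{thm}

\begin{proof}
Let $p:=1+\nu$ and $N:=2T$. The space consists of points $(x,z)$, where each of $x$ and $z$ has $N$ blocks in $\R^{2T+2}$. Write $\|x\|_p^p:=\sum_t\|x_t\|_2^p$, use the norm $(\|x\|_p^2+\|z\|_2^2)^{1/2}$, and put
\[
\omega(x,z):=\frac{\|x\|_p^2}{2\nu}+\frac{\|z\|_p^p}{\nu p}+\frac{\|z\|_2^2}2,\qquad
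f(x,z):=\frac L{2p}\sum_{t=1}^N\big(\|x_t\|_2-1/N\big)_+^p .
\]
Half of the squared Schatten $p$-norm is $(p-1)$-strongly convex \cite{BalCL}, and $\|x\|_p$ is such a norm of a block diagonal matrix. So $\omega$ is $1$-strongly convex. The gradient of $f$ in block $t$ is $\frac L2\|e\|_2^{\nu-1}e$, where $e$ is $x_t$ minus its projection onto the ball of radius $1/N$. This map is $\nu$-H\"older with constant at most $L$. Since the exponent dual to $p$ is $p/\nu$, so is $\nabla f$.

For unit vectors $e_1,\dots,e_N$, let $C$ consist of the points
\[
x_t=\lambda_te_t,\qquad z_t=\Big(\lambda_t+2\sum_{s>t}\lambda_s\Big)e_t,\qquad\lambda\geq0,\quad\sum_t\lambda_t=1 .
\]
On $C$ we have $\omega\leq1/(2\nu)+2N/\nu+2N\leq\Omega$. Uniform weights show that $h^*=0$.

For $t\leq T$, we choose $e_t$ when the $t$th auxiliary problem is posed, orthogonal to both $t$th blocks of all linear terms so far. We answer with the minimizer among the weights supported on $\{1,\dots,t\}$. After the method stops, we choose $e_t$ for $t>T$ orthogonal to the $t$th blocks of all linear terms and to the block $\wh x_t$ of the output. The dimension of the blocks allows these choices.

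These answers are correct for the final set $C$. Let $\Theta(\lambda)$ be the objective of the $t$th auxiliary problem, let $\lambda$ be our answer, and let $s>t$. The blocks before $t$ depend on $\lambda_s$ and $\lambda_t$ in the same way. The linear term vanishes on the blocks from $t$ on, and $\nabla\omega$ vanishes on the blocks after $t$. Hence
\[
\frac{\partial\Theta}{\partial\lambda_s}-\frac{\partial\Theta}{\partial\lambda_t}
=\frac{\lambda_t^\nu}\nu+\lambda_t-\frac{\|\lambda\|_p^{2-p}\lambda_t^\nu}\nu\geq0,
\]
because $\|\lambda\|_p\leq1$. So $\lambda$ satisfies the optimality condition over all weights.

A feasible output has $\lambda_t=0$ for $t>T$, so $\sum_{t\leq T}(\lambda_t-1/N)_+\geq1/2$. Its error is at least $\frac L4T^{-\nu}2^{-p}\geq\frac L{16}T^{-\nu}$. Since $\nu\Omega=10T$, this implies the stated bound.
\end{proof}

\section{Final remarks}\label{s.final}
The number of auxiliary problems is a complexity measure of its own, and it distinguishes geometries that have the same gradient complexity. For the entropy on the simplex and for the standard prox-function of the $\ell_1$ ball, its exponent in high dimension is $1/(1+2\nu)$. For smooth problems this is $1/3$, whereas the Euclidean exponent is $1/2$.

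These are complexity results. The constants are large, and we report no numerical experiments. FSGA-2 uses about $\eps^{-4/3}$ gradients, and we do not know whether $\eps^{-1/3}$ auxiliary problems can be combined with the optimal $\eps^{-1/2}$ gradients. For $\nu<1$ the nets of Proposition~\ref{p.reg} have exponential size, and a scheme with polynomially many gradients remains to be found. It is also open whether the same counts can be reached without knowing $\nu$ and $L$.

\begin{thebibliography}{99}\small
\bibitem{Aho} M. Ahookhosh, Accelerated first-order methods for large-scale convex minimization, arXiv:1604.08846 (2016).
\bibitem{BalCL} K. Ball, E.A. Carlen, E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463--482.
\bibitem{BenN} A. Ben-Tal, A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, Math. Program. 102 (2005), 407--456.
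\bibitem{BouLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press (2013).
\bibitem{BubKLLS} S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested convex bodies nearly optimally, Proc. SODA (2020).
\bibitem{BulGMM} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687 (2026).
\bibitem{GuzN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1--14.
\bibitem{Jag} M. Jaggi, Convex optimization without projection steps, arXiv:1108.1170 (2011).
\bibitem{KasS} B.S. Kashin, A.A. Saakyan, Orthogonal Series, American Mathematical Society (1989).
\bibitem{LanS} G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016), 201--235.
\bibitem{LogG} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).
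\bibitem{NesB} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer (2004).
\bibitem{NesS} Y. Nesterov, Smooth minimization of non-smooth functions, Math. Program. 103 (2005), 127--152.
\bibitem{NesU} Y. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015), 381--404.
\bibitem{RodN} A. Rodomanov, Y. Nesterov, Smoothness parameter of power of Euclidean norm, J. Optim. Theory Appl. 185 (2020), 303--326.
\bibitem{She} J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, Proc. STOC (2017).
\bibitem{TheJNO} K.K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh, Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method, arXiv:2010.01848 (2020).
\bibitem{WooS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29 (2016).
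\bibitem{YanLZ} T. Yang, Q. Lin, L. Zhang, A richer theory of convex constrained optimization with reduced projections and improved rates, arXiv:1608.03487 (2016).
\bibitem{Zha} T. Zhang, Covering number bounds of certain regularized linear function classes, J. Mach. Learn. Res. 2 (2002), 527--550.
\end{thebibliography}

\end{document}
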